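# Held-out batches, short horizons and the largest safe learning rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the learning rate of SGD to minimize the held-out loss one step ahead is known to stall training. We show that on strongly convex noisy quadratics the same one-step information suffices for a nearly optimal rate. The rule is to take the *largest* step that improves a held-out batch by about $2/t$ of the first-order gain on the training batch. It uses no problem constants, no horizon and no averaging. After $T$ steps the loss is $O(\kappa^2L_0/T^2+\sigma^2\log(2\kappa)/(\mu T))$, where $L_0$ is the initial loss, $\mu$ the smallest curvature, $\kappa$ the condition number and $\sigma^2$ the noise variance. The loss never increases along the way. We prove this for a single run with one held-out batch per step, when the noise is additive Gaussian with effective rank at least of order $T^2+\kappa T$, up to a logarithm. We also prove it in every dimension when the test uses expected losses. A matching lower bound shows that no schedule with non-increasing loss can avoid the factor $\log\kappa$. Finally, for isotropic Gaussian noise, a capped version of the expected-loss rule attains the same noise term on all smooth strongly star-convex losses, with $\kappa^2$ in place of $\kappa$ in the first term.

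## 1 Introduction

Line search removes the learning rate from deterministic gradient descent. For noisy stochastic gradient descent (SGD) it is much less clear what to search for. Sandler et al. (2023) plotted the loss along one stochastic gradient and found two very different curves. The training batch favors a huge step. A held-out batch improves only under a small one. Following the held-out curve to its minimum does not solve the problem either, because the learning rate collapses and flat directions stop making progress. Wu et al. (2018) named this *short-horizon bias*.

One might conclude that a single step says too little about the long run. We show that it can say enough. The starting point is a remark of Sandler et al. about the method of Bae et al. (2022), which they read as seeking the biggest update that does no harm to unseen batches. Let $g_t$ be the gradient on the training batch and $x_t'$ a fresh held-out batch. We study SGD, $\theta_{t+1}=\theta_t-\lambda_tg_t$, with the *largest safe learning rate*

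$$
\lambda_t=\max\Big\{\lambda\ge0:\ L(\theta_t-\lambda g_t,x'_t)\le L(\theta_t,x'_t)-\epsilon_t\lambda\|g_t\|^2\Big\},\qquad \epsilon_t=\frac{p}{t+p}. \tag{1}
$$

Here $p\ge2$ is an integer, and the reader may take $p=2$. We set $\lambda_t=0$ if $g_t=0$. This is the test of Armijo (1966), evaluated on held-out data with a vanishing constant.

**Contributions.** On strongly convex quadratics, rule (1) attains the statistical rate $\sigma^2/(\mu T)$ up to a factor $\log2\kappa$, at the last iterate and with a non-increasing loss. Theorem 1 proves this for a single run under additive Gaussian noise of large effective rank. Theorem 2 proves it in any dimension, without Gaussianity, when both sides of the test are replaced by their expectations.

The logarithm is necessary. By Theorem 3, every schedule with non-increasing loss pays it in the worst case, even if it knows the problem. For $T$ large compared with $\kappa$, the worst-case noise terms of the expected loss on quadratics with additive noise are as follows.

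| Learning rate | Needs | Loss non-increasing | Noise term |
|---|---|---|---|
| Tuned $1/t$ schedule (classical) | $\mu,\kappa$ | not in general | $\sigma^2/(\mu T)$ |
| Held-out minimum | one-step curve | yes | $\Omega(\kappa)\cdot\sigma^2/(\mu T)$ |
| Any schedule with non-increasing loss | anything | yes | $\Omega(\log\kappa)\cdot\sigma^2/(\mu T)$ |
| Largest safe step | one-step curve | yes | $O(\log2\kappa)\cdot\sigma^2/(\mu T)$ |

The mechanism is not specific to quadratics. Theorem 4 covers smooth strongly star-convex losses, which may be non-convex. It requires isotropic Gaussian noise, expected losses, and a step cap that uses the smoothness constant.

The proofs build on the picture, emphasized by Sandler et al., of an SGD trajectory that travels on an ellipsoid. We use the logarithm of its volume as a potential. The key estimate is a discrete form of the second law of thermodynamics, and on quadratics it holds for every learning rate, including unstable ones.

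**Paper organization.** Section 2 reviews earlier work. Section 3 sets up the model and examines one step. Section 4 proves the upper bounds for quadratics, and Section 5 proves the lower bound. Section 6 states the non-quadratic result, and Section 7 lists open questions. The remaining proofs are in the supplementary materials.

## 2 Related work

The greedy learning rate for noisy quadratics goes back to Schaul et al. (2013). Wu et al. (2018) showed numerically that it is far from optimal on ill-conditioned problems. Collins-Woodfin et al. (2024) proved that idealized exact line search can be arbitrarily slower than a fixed learning rate on noiseless least squares. McCandlish et al. (2018) observed in networks that the minimizing step is about half the step in use. The step at which the expected loss does not change appears in the fluctuation–dissipation relations of Yaida (2019) and the stability criterion of Lee and Jang (2023). Stepping past the line minimum is also a known device in deterministic steepest descent (Raydan and Svaiter, 2002).

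Guarantees for stochastic line search generally rely on some other means of controlling the noise. Vaswani et al. (2019) assume interpolation. Paquette and Scheinberg (2020) require increasingly accurate gradients. Vaswani et al. (2022) combine the search with a prescribed decay. Zhang et al. (2026) use out-of-sample feedback with large batches, or variance reduction. Here the batch size is fixed, the noise does not vanish, and on quadratics the test alone sets the step.

Rates close to $\sigma^2/(\mu T)$ are available by other routes. These include averaging (Polyak and Juditsky, 1992), schedules built from the horizon or the curvature (Ge et al., 2019; Liu and Zhou, 2023), and searches over repeated runs (Carmon and Hinder, 2022). Several of these hold under weaker assumptions than ours. To our knowledge, it was not known that a one-step line search can reach this rate up to a logarithm of the condition number, nor what a non-increasing loss costs.

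We borrow the balance between energy and entropy from the theory of Langevin dynamics (Jordan et al., 1998). The proof of Theorem 4 uses an inequality of Vempala and Wibisono (2019) and sums Fisher information in the manner of Balasubramanian et al. (2022). Entropy production was used to design annealing schedules by Nulton and Salamon (1988), and was studied for training algorithms by Ziyin et al. (2026).

## 3 Single-step observations

**Setup.** Sandler et al. model the loss on a batch $x$ by $\frac12\|A_x\theta+c_x\|^2$, with the population minimum at $0$. The excess population loss is then

$$
L(\theta)=\tfrac12\langle\theta,H\theta\rangle,\qquad H=\mathbb E[A_x^TA_x].
$$

We assume $0\prec\mu I\preceq H\preceq\beta I$ and write $\kappa=\beta/\mu$. The gradient noise at the minimum is $A_x^Tc_x$. It has mean zero and covariance $\Sigma$, and we put $\sigma^2=\operatorname{tr}\Sigma$. The matrices $H$ and $\Sigma$ need not commute.

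In the *additive model* $A_x$ is constant. Up to a term free of $\theta$, the batch loss is then $L(\theta,x)=L(\theta)+\langle A_x^Tc_x,\theta\rangle$.

Throughout, all batches are independent, $\theta_0$ is deterministic, and $C$ denotes an absolute constant.

**The held-out parabola.** In the additive model, let $g'_t$ be the gradient on the held-out batch. Then

$$
L(\theta_t-\lambda g_t,x_t')-L(\theta_t,x_t')=-\lambda\langle g_t,g'_t\rangle+\tfrac12\lambda^2\langle g_t,Hg_t\rangle .
$$

So the test in (1) holds with equality, and

$$
\lambda_t=\frac{2\big(\langle g_t,g_t'\rangle-\epsilon_t\|g_t\|^2\big)_+}{\langle g_t,Hg_t\rangle}. \tag{2}
$$

Three evaluations of the held-out loss determine the parabola, so $H$ need not be known.

We also study the *mean rule*

$$
\lambda_t=\max\big\{\lambda\ge0:\ \mathbb EL(\theta_t-\lambda g_t)\le\mathbb EL(\theta_t)-\epsilon_t\lambda\,\mathbb E\|g_t\|^2\big\}. \tag{3}
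$$

The expectations are over the whole history, so (3) defines a deterministic schedule. This is the idealization in which Wu et al. posed the problem.

**The minimum and the root.** Suppose SGD is stationary at a constant learning rate. Its expected loss does not change, so this learning rate is the positive root of the expected parabola, and the minimum lies at half of it. The greedy rule therefore asks to halve the learning rate, whatever its value. Supplement B checks on a two-dimensional example that this costs a factor of order $\kappa$.

Rule (1) instead stays just below the root. It lets progress in flat directions pay for larger fluctuations in steep ones. These fluctuations increase the gradient, which makes a larger step safe.

## 4 Analytical model

**Theorem 1 (a single run).** *Consider the additive model. Let the noise be $\mathcal N(0,\Sigma)$ on training batches and $\mathcal N(0,\Sigma/b)$ on held-out batches, where $\Sigma\ne0$ and $b>0$ is the ratio of the batch sizes. Let $\alpha\in(0,1)$, and suppose that*

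$$
\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\ \ge\ C\Big(\kappa T+\frac{T^2}{b}\Big)\log\frac{2\kappa T}{\alpha}. \tag{4}
$$

*Run SGD with rule (1), and put $L_t=L(\theta_t)$. With probability at least $1-\alpha$ we have $L_0\ge L_1\ge\dots\ge L_T$, and for every $1\le t\le T$,*

$$
L_t\ \le\ \Big(\frac{Cp\kappa}{t}\Big)^pL_0+Cp\log(p\kappa)\,\frac{\sigma^2}{\mu t}. \tag{5}
$$

**Theorem 2 (the mean rule, any dimension).** *Suppose that $\sigma^2<\infty$, that $\mathbb E[A_x^Tc_x\mid A_x]=0$, and that*

$$
\mathbb E\big[(A_x^TA_x-H)^2\big]\preceq\tfrac{\mu}{2000}H. \tag{6}
$$

*Under rule (3), $L_t=\mathbb EL(\theta_t)$ is non-increasing and satisfies (5) for all $t\ge1$.*

The conditions on $A_x$ in Theorem 2 always hold in the additive model. For random curvature with finite variance, (6) holds once the batch is large enough. Condition (4) makes the noise vectors of different batches nearly orthogonal, a property that Sandler et al. observed qualitatively.

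The rate $\sigma^2/(\mu t)$ cannot be improved with $O(t)$ batches, since the case $H=\mu I$ is Gaussian mean estimation. Taking $p$ of order $\log(L_0/\Delta)$ brings the first term of (5) below $\Delta$ in $O(\kappa\log(L_0/\Delta))$ steps.

**Idea of the proof.** We split the space into narrow spectral bands, and follow the radius of the iterate in each band. If the radii hardly move, the loss is of order at most $\lambda_t\|g_t\|^2$. The decrease demanded by (1) is then a fraction of order $\epsilon_t$ of the loss, which is enough. If the radii do move, then either the loss falls or the volume of the ellipsoid grows. The *largest* safe step keeps the fall in loss small, and the log-volume has a range of only about $\sigma^2\log\kappa$. So the radii cannot move for long.

### Regular trajectories

Both theorems follow from one deterministic statement. Let $H$ be a self-adjoint operator on a real Hilbert space, with $\mu I\preceq H\preceq\beta I$. Consider a sequence

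$$
\theta_{t+1}=\theta_t-\lambda_tg_t,\qquad g_t=H\theta_t+\xi_t,\qquad\lambda_t\ge0 .
$$

Write $L_t=\frac12\langle\theta_t,H\theta_t\rangle$ and $G_t=\|g_t\|^2$.

Put $\omega=\mu/128$ and $h_j=\mu+(j-1)\omega$. Let $\Pi_j$ be the spectral projection of $H$ onto $[h_j,h_j+\omega)$. We keep the $K\le128\kappa$ bands with $h_j\le\beta$. Decompose

$$
\Pi_j\xi_t=u_{tj}+v_{tj},\qquad u_{tj}\in V_{tj}:=\operatorname{span}\{\Pi_j\theta_t,\ \Pi_jH\theta_t\},\qquad v_{tj}\perp V_{tj}.
$$

We call the trajectory *regular up to $T$* if there are numbers $s_j\ge0$ with $\sum_js_j\le\sigma^2$ such that the following hold for every $t<T$.

**(R1)** We have $\|v_{tj}\|\ge\frac12\sqrt{s_j}$ for all $j$, and

$$
\rho_t^2:=\sum_j\Big[\|u_{tj}\|^2+\big(\|v_{tj}\|-\sqrt{s_j}\big)^2\Big]\le\frac{\sigma^2}{T}+\frac{\mu L_t}{1000}.
$$

**(R2)** We have $\frac12\epsilon_t\lambda_tG_t\le L_t-L_{t+1}\le\frac32\epsilon_t\lambda_tG_t$. If $\lambda_t=0$, then $\langle H\theta_t,g_t\rangle\le\frac32\epsilon_tG_t$.

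The two-sided test in (R2) is of the type introduced by Goldstein (1965). A trajectory that is regular up to $T$ is regular up to every earlier time. We will often use that $\epsilon_t\ge1/T$ for $t<T$.

With $\delta=1/(\beta^2T)$, define the potential

$$
\Phi_t=\sum_{j:\,s_j>0}s_j\log\Big(1+\frac{\|\Pi_j\theta_t\|^2}{\delta s_j}\Big)+\sum_jh_j^2\|\Pi_j\theta_t\|^2\ \ge0 .
$$

### The radius in one band

In the next lemma, $\bar r$ is the radius obtained by scaling a vector of length $r$ by $c$ and adding orthogonal noise of squared length $s$. The actual new radius is $r'$.

**Lemma 1.** *Let $c\in\mathbb R$, $s\ge0$, $r\ge0$ and $r'\ge\frac12\sqrt s$, with $r>0$ if $s>0$. Put $\bar r=\sqrt{c^2r^2+s}$ and $\psi(y)=2s\log y-(1-c^2)y^2$, omitting the logarithm if $s=0$. Then*

$$
(r'-r)^2\le4\big[\psi(r')-\psi(r)\big]+26\,(r'-\bar r)^2 .
$$

**Proof.** When $s=0$, both sides are continuous in $(c,r,r')$. So we may assume $r,r',\bar r>0$. Put

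$$
z=r/\bar r,\qquad q=(\bar r^2-r^2)/\bar r,\qquad e=r'-\bar r .
$$

The definition of $\bar r$ gives $s/\bar r^2-1+c^2=c^2(1-z^2)$. Since $-2\log z\ge2(1-z)=(1-z)^2+(1-z^2)$, we obtain

$$
\psi(\bar r)-\psi(r)\ge s(1-z)^2+c^2q^2,\qquad\psi'(\bar r)=2c^2q .
$$

Both $r'$ and $\bar r$ are at least $\frac12\sqrt s$, so $\psi''\ge2c^2-10$ between them. Taylor's theorem gives

$$
\psi(r')-\psi(r)\ge s(1-z)^2+c^2(q+e)^2-5e^2 .
$$

Let $k=\min(1,c^2)$. Then $c^2(q+e)^2\ge\frac12kq^2-e^2$. For either value of $k$,

$$
kq^2+s(1-z)^2=(1-z)^2\big[k(\bar r+r)^2+s\big]\ge(1-z)^2\bar r^2=(\bar r-r)^2 .
$$

Hence $\psi(r')-\psi(r)\ge\frac12(\bar r-r)^2-6e^2$. The claim follows from $(r'-r)^2\le2(\bar r-r)^2+2e^2$. $\blacksquare$

### One step

**Lemma 2.** *Let the trajectory be regular up to $T$. If $t<T$ and $\epsilon_t\le1/(1500\kappa)$, then*

$$
L_{t+1}\le(1-\epsilon_t)L_t+\frac{a_1\epsilon_t}{\mu}\Big[\Phi_{t+1}-\Phi_t+a_2\epsilon_t\sigma^2\Big] \tag{7}
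$$

*with $a_1=32/5$ and $a_2=60$.*

**Proof.** We drop the index $t$ and mark time $t+1$ by a prime. We use $\mu\|\theta\|^2\le2L$ and $2\mu L\le\|H\theta\|^2\le2\beta L$.

By (R1), $\|\xi\|\le\sigma+\rho$. Therefore

$$
G\le3\big(\|H\theta\|^2+\sigma^2+\rho^2\big)\le7\beta L+6\sigma^2 . \tag{8}
$$

Also,

$$
|\langle y,\xi\rangle|\le\rho\|y\|\quad\text{whenever }\Pi_jy\in V_j\text{ for all }j. \tag{9}
$$

Suppose first that $\lambda=0$. By (9), $\langle H\theta,g\rangle\ge\frac12(\|H\theta\|^2-\rho^2)$. Then (R1), (R2) and (8) give

$$
2\mu L\le3\epsilon G+\rho^2\le\mu L+19\epsilon\sigma^2 .
$$

Since $\theta'=\theta$, this implies (7).

Now let $\lambda>0$. Define

$$
r_j^2=\|\Pi_j\theta\|^2+\delta s_j,\qquad r_j'^2=\|\Pi_j\theta'\|^2+\delta s_j,\qquad Z=\lambda^{-2}\sum_j(r_j'-r_j)^2 .
$$

*The loss is controlled by the motion of the radii.* Expanding $\|\theta'\|^2$ and using (9),

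$$
4L-2\rho\|\theta\|\le2\langle\theta,g\rangle=\lambda G+\frac1\lambda\sum_j(r_j^2-r_j'^2).
$$

We have $2\rho\|\theta\|\le\frac14L+8\rho^2/\mu$. We also have

$$
\frac{r_j^2-r_j'^2}{\lambda}\le\frac{2r_j(r_j-r_j')}{\lambda}\le\frac\mu4r_j^2+\frac{4(r_j-r_j')^2}{\mu\lambda^2},\qquad\frac\mu4\sum_jr_j^2\le\frac L2+\frac{\sigma^2}{\mu T}.
$$

Together these give

$$
\frac{13}4L\le\lambda G+\frac1\mu\Big[4Z+8\rho^2+\frac{\sigma^2}{T}\Big]. \tag{10}
$$

*The motion of the radii is controlled by the potential.* Fix a band $j$, and put $y=\Pi_j\theta$ and $c=1-\lambda h_j$. Then

$$
\Pi_j\theta'=\big(cy-\lambda[(H-h_j)y+u_j]\big)-\lambda v_j .
$$

The term in parentheses lies in $V_j$, so it is orthogonal to $v_j$. In particular $r_j'\ge\lambda\|v_j\|\ge\frac12\lambda\sqrt{s_j}$.

The numbers $r_j'$ and $\bar r_j=(c^2r_j^2+\lambda^2s_j)^{1/2}$ are the norms of the vectors

$$
\Big(cy-\lambda[(H-h_j)y+u_j],\ \lambda\|v_j\|,\ \sqrt{\delta s_j}\Big)\quad\text{and}\quad\Big(cy,\ \lambda\sqrt{s_j},\ c\sqrt{\delta s_j}\Big).
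$$

The triangle inequality, summed over bands, gives

$$
\lambda^{-2}\sum_j(r_j'-\bar r_j)^2\le2\omega^2\|\theta\|^2+2\rho^2+\sigma^2/T .
$$

Apply Lemma 1 in each band with $s=\lambda^2s_j$, divide by $\lambda^2$, and sum. Writing $\bar H=\sum_jh_j\Pi_j$, we get

$$
Z\le4(\Phi'-\Phi)+\frac8\lambda\Big[\langle\theta,\bar H\theta\rangle-\langle\theta',\bar H\theta'\rangle\Big]+52\omega^2\|\theta\|^2+52\rho^2+\frac{26\sigma^2}{T}.
$$

Let $M=H-\bar H$. It commutes with $H$ and satisfies $0\preceq M\preceq\omega I$. So (9) gives $\langle M\theta,g\rangle\ge-\omega\rho\|\theta\|$. By the upper bound in (R2), the second term above equals

$$
\frac{16(L-L')}{\lambda}-16\langle M\theta,g\rangle+8\lambda\langle g,Mg\rangle\ \le\ 24\epsilon G+8\omega^2\|\theta\|^2+8\rho^2+8\omega\lambda G .
$$

Thus

$$
Z\le4(\Phi'-\Phi)+24\epsilon G+8\omega\lambda G+60\omega^2\|\theta\|^2+60\rho^2+26\sigma^2/T. \tag{11}
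$$

*Combining the two bounds.* Insert (11) into (10), and use $\omega=\mu/128$:

$$
\frac{13}4L\le\frac54\lambda G+0.03L+\frac1\mu\Big[16(\Phi'-\Phi)+96\epsilon G+248\rho^2+\frac{105\sigma^2}{T}\Big].
$$

By (8), $96\epsilon G\le0.448\mu L+576\epsilon\sigma^2$. By (R1), $248\rho^2\le0.248\mu L+248\epsilon\sigma^2$. The multiples of $L$ on the right add up to less than $\frac34L$, and those of $\sigma^2$ in the bracket add up to at most $929\epsilon\sigma^2$. The lower bound in (R2) gives $\lambda G\le2(L-L')/\epsilon$. Therefore

$$
\frac52L\le\frac52\cdot\frac{L-L'}{\epsilon}+\frac{16}{\mu}\big[\Phi'-\Phi+60\epsilon\sigma^2\big],
$$

which is (7). $\blacksquare$

### The entire trajectory

Let $W_t=t(t+1)\cdots(t+p-1)$. Then $W_{t+1}(1-\epsilon_t)=W_t$, and $W_t/W_T\le((t+p)/T)^p$.

**Lemma 3.** *Let $a_1,a_2\ge0$. Suppose two sequences $L_t$ and $\Phi_t$ satisfy (7) for $t_0\le t<T$, and $\Phi_t\ge0$ for $t_0\le t\le T$. Then*

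$$
L_T\le\frac{W_{t_0}}{W_T}L_{t_0}+\frac{a_1p}{\mu T}\big(\Phi_T+2a_2\sigma^2\big).
$$

**Proof.** Multiply (7) by $W_{t+1}$ and sum over $t$. The weights $w_t=\epsilon_tW_{t+1}=p(t+1)\cdots(t+p-1)$ increase. Since $\Phi_t\ge0$, summation by parts gives

$$
\sum_{t=t_0}^{T-1}w_t(\Phi_{t+1}-\Phi_t)\le w_{T-1}\Phi_T\le\frac pTW_T\Phi_T .
$$

For the remaining term,

$$
\sum_{t=0}^{T-1}w_t\epsilon_t\le p^2\sum_{t=0}^{T-1}(t+1)\cdots(t+p-2)=\frac{p^2}{p-1}\cdot\frac{W_T}{T+p-1}\le\frac{2p}{T}W_T .\qquad\blacksquare
$$

**Lemma 4.** *A trajectory that is regular up to $T$ has non-increasing loss and satisfies (5) for $1\le t\le T$.*

**Proof.** Monotonicity follows from (R2). It suffices to prove (5) at $t=T$. Let $t_0=\lceil1500p\kappa\rceil-p$. If $T\le t_0+p$, monotonicity already gives (5). Otherwise Lemmas 2 and 3 apply from time $t_0$.

For $Q\ge1$ and $y\ge0$ we have $\log(1+y)\le\log Q+y/Q$. Hence

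$$
\Phi_T\le\sigma^2\log Q+\frac{2\beta^2T}{Q\mu}L_T+2\beta L_T .
$$

Take $Q=52p\kappa^2$. After multiplication by $a_1p/(\mu T)$, each of the last two terms is at most $L_T/4$. Moving them to the left in Lemma 3 gives

$$
L_T\le2\Big(\frac{\lceil1500p\kappa\rceil}{T}\Big)^pL_0+\frac{13p\sigma^2}{\mu T}\big(\log(52p\kappa^2)+120\big).\qquad\blacksquare
$$

**Proof of Theorem 1.** We check regularity in $\mathbb R^d$. Let $\xi_t$ and $\xi'_t$ be the training and held-out noise. Put

$$
\ell=\log(514\kappa T/\alpha),\qquad\nu=4\sqrt{\ell\|\Sigma\|},\qquad\tau_j=\operatorname{tr}(\Pi_j\Sigma).
$$

Let $Y$ be a centered Gaussian vector with covariance at most $\|\Sigma\|I$. By Gaussian concentration and the Gaussian Poincaré inequality,

$$
\Big|\|Y\|-(\mathbb E\|Y\|^2)^{1/2}\Big|\le(1+\sqrt{2\ell})\|\Sigma\|^{1/2}
$$

with probability at least $1-2e^{-\ell}$.

Given the past, $V_{tj}$ is fixed and has dimension at most two. So, conditionally, $\mathbb E\|u_{tj}\|^2\le2\|\Sigma\|$ and $\tau_j-2\|\Sigma\|\le\mathbb E\|v_{tj}\|^2\le\tau_j$. Moreover, $\xi_t'$ is independent of $g_t$. By a union bound, with probability at least $1-T(4K+2)e^{-\ell}\ge1-\alpha$, for all $t<T$ and all $j$,

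$$
\|u_{tj}\|\le\nu,\qquad\big|\|v_{tj}\|-\sqrt{\tau_j}\big|\le\nu,\qquad|\langle\xi_t',g_t\rangle|\le\sqrt{2\ell\|\Sigma\|/b}\;\|g_t\|. \tag{12}
$$

Set $s_j=\tau_j$ if $\sqrt{\tau_j}\ge2\nu$, and $s_j=0$ otherwise. On the event (12) we have $\|v_{tj}\|\ge\frac12\sqrt{s_j}$ and $\rho_t^2\le10K\nu^2$. By (4), $10K\nu^2\le\sigma^2/T$. This proves (R1).

Next,

$$
\|g_t\|\ge\Big(\sum_j\|v_{tj}\|^2\Big)^{1/2}\ge\sigma-\nu\sqrt K\ge\sigma/2 .
$$

By (4), $\sqrt{2\ell\|\Sigma\|/b}\le\sigma/(4T)$. Hence $|\langle\xi'_t,g_t\rangle|\le\frac12\epsilon_tG_t$. Equality in the test (1) says that

$$
L_t-L_{t+1}=\epsilon_t\lambda_tG_t-\lambda_t\langle\xi_t',g_t\rangle .
$$

If $\lambda_t=0$, then (2) gives $\langle H\theta_t+\xi_t',g_t\rangle\le\epsilon_tG_t$. So (R2) holds, and Lemma 4 applies. $\blacksquare$

**Proof of Theorem 2.** Work in the Hilbert space of square-integrable random vectors, with inner product $\mathbb E\langle\cdot,\cdot\rangle$. In this space (3) is rule (2) with $g_t'=H\theta_t$, so (R2) holds.

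The noise is $\xi_t=(A_x^TA_x-H)\theta_t+A_x^Tc_x$, where $x$ is the training batch at time $t$. It has mean zero given the past, so $u_{tj}=0$. Its two parts are orthogonal in every band, because $\mathbb E[A_x^Tc_x\mid A_x]=0$. With $s_j=\operatorname{tr}(\Pi_j\Sigma)$, we therefore have

$$
\|v_{tj}\|^2=s_j+\mathbb E\|\Pi_j(A_x^TA_x-H)\theta_t\|^2 .
$$

Thus $\|v_{tj}\|\ge\sqrt{s_j}$. By (6), $\rho_t^2\le\mathbb E\|(A_x^TA_x-H)\theta_t\|^2\le\mu L_t/1000$. So the trajectory is regular up to every $T$, and Lemma 4 applies. $\blacksquare$

## 5 The price of a non-increasing loss

The lower bound uses one slow and one fast eigenspace.

**Theorem 3.** *Let $\kappa\ge2$, $T\ge1$, $\sigma>0$, and let $d$ be even. Consider the additive model in which $H$ has eigenvalues $\mu$ and $\beta$, each with multiplicity $d/2$, and the noise is $\mathcal N(0,\sigma^2I/d)$. Start in the $\mu$-eigenspace, with*

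$$
L(\theta_0)=\frac{\sigma^2\log(1+\kappa/2)}{128\,\mu T}.
$$

*(a) Every deterministic schedule $\lambda_t\ge0$ with non-increasing expected loss has $\mathbb EL(\theta_T)\ge\frac12L(\theta_0)$.*

*(b) Let $\alpha\in(0,1)$ and $d\ge CT\log(2T/\alpha)$. Let $\lambda_t\ge0$ be chosen by any rule that does not see future training batches. With probability at least $1-\alpha$, either the loss increases at one of the first $T$ steps, or $L(\theta_T)\ge\frac12L(\theta_0)$.*

**Proof.** Let $\Pi_1$ and $\Pi_2$ project onto the slow and fast eigenspaces, and define $u_{tj},v_{tj}$ as before. Put $\gamma^2=2\mu L_0$. We need only that, for $t<T$,

$$
\|u_{t1}\|^2+\|u_{t2}\|^2\le\gamma^2,\qquad\|v_{t2}\|\ge\sigma/2 .
$$

For (a), we work in the space of random vectors, where $u_{tj}=0$ and $\|v_{t2}\|^2=\sigma^2/2$. For (b), we work in $\mathbb R^d$ and use the first two bounds of (12) with $\ell=\log(8T/\alpha)$. They suffice because $\nu^2=16\ell\sigma^2/d$ and $\gamma^2\ge\sigma^2\log2/(64T)$.

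Assume that the loss never increases. Write $L_t=L_t^{(1)}+L_t^{(2)}$ for its slow and fast parts. Put $\Lambda_t=\sum_{i<t}\lambda_i$ and $y_t=1+4\beta\Lambda_t$.

Since $L_t^{(1)}\le L_0$, we have $\|\mu\Pi_1\theta_t\|\le\gamma$. By convexity,

$$
L^{(1)}_{t+1}\ge L_t^{(1)}-\lambda_t\langle\mu\Pi_1\theta_t,g_t\rangle\ge L_t^{(1)}-2\gamma^2\lambda_t .
$$

Hence $L_t^{(1)}\ge L_0-2\gamma^2\Lambda_t$, and so $L_t^{(2)}\le2\gamma^2\Lambda_t$. It follows that $\|H\theta_t\|^2\le\gamma^2y_t$ and $\langle H\theta_t,g_t\rangle\le2\gamma^2y_t$.

On the other hand, $\langle g_t,Hg_t\rangle\ge\beta\|v_{t2}\|^2\ge\beta\sigma^2/4$. A step that does not increase the loss therefore satisfies

$$
\lambda_t\le\frac{2\langle H\theta_t,g_t\rangle_+}{\langle g_t,Hg_t\rangle}\le\frac{16\gamma^2y_t}{\beta\sigma^2}. \tag{13}
$$

Thus $y_{t+1}\le(1+64\gamma^2/\sigma^2)\,y_t$, and $y_T\le\exp(64\gamma^2T/\sigma^2)=1+\kappa/2$. This gives $\Lambda_T\le1/(8\mu)$, so $L_T\ge L_0-2\gamma^2\Lambda_T\ge L_0/2$. $\blacksquare$

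For $p=2$ and $T$ a large multiple of $\kappa$, the first term of (5) is at most $L_0/4$. So the factor $\log\kappa$ in the second term cannot be improved. A tuned schedule that is allowed to raise the loss does avoid it (Supplement B).

**Warm-up and decay.** On this problem, take $T\ge\kappa$ and run the mean rule with $p=2$. By (13), its learning rate is $O(\log\kappa/(\beta T))$ during the first $T/\log(1+\kappa/2)$ steps. By Theorem 2, it halves the loss within $O(T)$ steps, which requires $\Lambda_t\ge1/(8\mu)$. So its learning rate must rise by a factor of order at least $\kappa/\log\kappa$.

Later it must fall. We have $\sum_{i=t}^{2t-1}\epsilon_i\lambda_i\sigma^2\le L_t$, so the average learning rate on $[t,2t)$ is at most $2L_t/\sigma^2$, which tends to zero by (5). The rule thus produces both a warm-up and a decay.

## 6 Beyond quadratic losses

Now let $L\in C^2(\mathbb R^d)$ have a $\beta$-Lipschitz gradient and minimum $L(0)=0$. Assume that it is *strongly star-convex*: for some $\mu>0$,

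$$
\langle\nabla L(\theta),\theta\rangle\ge L(\theta)+\tfrac\mu2\|\theta\|^2\quad\text{for all }\theta. \tag{14}
$$

This class contains all smooth strongly convex losses, and also non-convex ones. As before, $\kappa=\beta/\mu$.

**Theorem 4** (proof in Supplement A). *Let $g_t=\nabla L(\theta_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2I/d)$ and $\sigma>0$. Use the mean rule (3) with $\lambda$ restricted to $[0,\sqrt{\epsilon_t}/\beta]$. Then $\mathbb EL(\theta_t)$ is non-increasing, and for every $T\ge1$,*

$$
\mathbb EL(\theta_T)\le\Big(\frac{Cp\kappa^2}{T}\Big)^pL(\theta_0)+Cp\log(p\kappa)\,\frac{\sigma^2}{\mu T}.
$$

The rule still needs neither $\mu$, $\sigma$ nor $T$. The example in Theorem 3(a) belongs to this class. So for fixed $p$ the noise term is again optimal among schedules with non-increasing expected loss. In the proof, the differential entropy of the iterate replaces the log-volume of the ellipsoid.

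## 7 Open questions and conclusions

In the models studied here, a one-step horizon is compatible with a nearly optimal rate. The minimum of the held-out curve can lose a factor $\kappa$. A point just short of its root loses only $\log\kappa$, and no method of choosing learning rates that keeps the loss from rising does better in the worst case.

The results are theoretical. We ran no experiments and did not optimize the constants. Condition (4) is demanding for long runs, and Theorems 2 and 4 use exact expectations. Can pooling held-out measurements across steps give a single-run guarantee at small effective rank? Condition (R2) also requires the step to be close to the largest safe one, so coarse backtracking is not covered. Momentum, strong curvature noise, and anisotropic noise on non-quadratic losses remain open.

---

# Supplementary materials

## A Proof of Theorem 4

Write

$$
s=\sigma^2/d,\qquad L_t=\mathbb EL(\theta_t),\qquad P_t=\mathbb E\|\nabla L(\theta_t)\|^2,\qquad G_t=P_t+\sigma^2 .
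$$

Condition (14) and smoothness give $2\mu L_t\le P_t\le2\beta L_t$. By (14), the derivative of $r\mapsto L(r\theta)/r$ is at least $\frac\mu2\|\theta\|^2$. Integrating from $0$ to $1$ gives $L(\theta)\ge\frac\mu2\|\theta\|^2$.

Monotonicity is part of the rule. Let $t_0=\lceil256p\kappa^2\rceil-p$. We may assume $T>t_0+p$, since otherwise monotonicity gives the bound. For $t\ge t_0$ we have $\beta\lambda_t\le\sqrt{\epsilon_t}\le1/(16\kappa)$.

Let $S(X)$ denote differential entropy. Put $S_t=S(\theta_t)$, and let $N_t=e^{2S_t/d}/(2\pi e)$ be the entropy power. Before the first positive step we set $N_t=0$. After that step, $S_t$ is finite.

For $u\beta<1$, the map $\theta\mapsto\theta-u\nabla L(\theta)$ is a diffeomorphism with Jacobian determinant at least $(1-u\beta)^d$. We also use two standard facts (Cover and Thomas, 2006). Entropy power is superadditive over independent sums, and the Gaussian maximizes entropy at a given second moment. For $t\ge t_0$ they give

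$$
N_{t+1}\ge(1-\lambda_t\beta)^2N_t+\lambda_t^2s,\qquad N_t\le\frac{\mathbb E\|\theta_t\|^2}{d}\le\frac{2L_t}{\mu d}. \tag{15}
$$

### A.1 One step

Fix $t\ge t_0$ with $\lambda=\lambda_t>0$ and $N_t>0$. Write $\epsilon=\epsilon_t$, $G=G_t$ and $\tau=\lambda s/2$. With an independent Brownian motion $B_u$, define

$$
X_u=\theta_t-u\nabla L(\theta_t)+\sqrt{2\tau}\,B_u,\qquad0\le u\le\lambda .
$$

Then $X_\lambda$ has the law of $\theta_{t+1}$, and $\mathbb E\|X_u-X_0\|^2\le\lambda^2G$. Let $f_u$ be the density of $X_u$, and put

$$
J(u)=\mathbb E\big\|\nabla L(X_u)+\tau\nabla\log f_u(X_u)\big\|^2 .
$$

We use the one-step inequality for the Langevin algorithm (Vempala and Wibisono, 2019, proof of Lemma 3; see also Balasubramanian et al., 2022). It requires no convexity. For the potential $L/\tau$, after rescaling time, it states that

$$
\frac{d}{du}\Big[\mathbb EL(X_u)-\tau S(X_u)\Big]\le-\frac34J(u)+\mathbb E\|\nabla L(X_u)-\nabla L(X_0)\|^2 .
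$$

The last term is at most $\beta^2\lambda^2G\le\epsilon G$. At the lower endpoint, $S(X_u)\ge S_t+d\log(1-u\beta)$, which tends to $S_t$ as $u\to0$. So the average $\bar J$ of $J$ over $(0,\lambda)$ satisfies

$$
\frac34\bar J\le\frac{L_t-L_{t+1}}{\lambda}+\frac s2(S_{t+1}-S_t)+\epsilon G. \tag{16}
$$

The step is the largest one allowed. So either the test holds with equality, or $\lambda=\sqrt\epsilon/\beta\ge16\epsilon/\mu$. In both cases,

$$
\frac{L_t-L_{t+1}}{\lambda}\le\epsilon G+\frac{\mu}{16}\cdot\frac{L_t-L_{t+1}}{\epsilon}. \tag{17}
$$

Integration by parts gives $\mathbb E\langle\nabla\log f_u(X_u),X_u\rangle=-d$. Together with (14) and Young's inequality, this yields

$$
\mathbb EL(X_u)\le\tau d+\frac{J(u)}{2\mu}\le\frac{\lambda G}2+\frac{J(u)}{2\mu}.
$$

By smoothness,

$$
\mathbb EL(X_u)\ge L_t-\lambda P_t-\tfrac\beta2\lambda^2G\ge\tfrac78L_t-\tfrac1{32}\lambda G .
$$

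Average these two bounds over $u$. Then use (16), (17) and $\lambda G\le(L_t-L_{t+1})/\epsilon$ to obtain

$$
\frac78L_t\le\Big(\frac{17}{32}+\frac1{24}\Big)\frac{L_t-L_{t+1}}{\epsilon}+\frac1{3\mu}\Big[s(S_{t+1}-S_t)+4\epsilon G\Big].
$$

The coefficient in parentheses is less than $\frac23$, and $4\epsilon P_t/(3\mu)\le L_t/96$. Hence

$$
L_{t+1}\le(1-\epsilon)L_t+\frac{\epsilon}{2\mu}\Big[s(S_{t+1}-S_t)+4\epsilon\sigma^2\Big]. \tag{18}
$$

This has the form (7). To apply Lemma 3, we need a lower bound on the entropy.

### A.2 A lower bound on the entropy

Call a time $t\ge t_0$ *flat* if $P_t\le2\epsilon_tG_t$. At a flat time, $P_t\le4\epsilon_t\sigma^2$, and so $L_t\le2\epsilon_t\sigma^2/\mu$. At any other time, smoothness shows that $\lambda=2\epsilon_t/\beta$ passes the test. This value is below the cap, so $\lambda_t\ge2\epsilon_t/\beta$.

Let $t_1$ be the last flat time in $[t_0,T]$, or $t_0$ if there is none. Since $W_t\epsilon_t$ is non-decreasing,

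$$
\frac{W_{t_1}}{W_T}L_{t_1}\le\Big(\frac{t_0+p}{T}\Big)^pL_0+\frac{2p\sigma^2}{\mu T}. \tag{19}
$$

Put $\bar\epsilon=\epsilon_{t_1}\le1/256$, $n=\lceil1/\bar\epsilon\rceil$ and $t_2=t_1+n+1$. Then

$$
W_{t_2}/W_{t_1}\le(1-\bar\epsilon)^{-n-1}\le3,\qquad\epsilon_t\ge\bar\epsilon/2\quad\text{for }t\le t_2 .
$$

If $t_2\ge T$, then $W_TL_T\le3W_{t_1}L_{t_1}$, and (19) finishes the proof. So assume $t_2<T$.

Let $N_*=s/(2\beta^2T)$ and $m_t=\min(N_t,N_*)$. For $t_1<t<T$ we have $\lambda_t\ge2\epsilon_t/\beta\ge2/(\beta T)$. Hence $2\beta m_t\le\lambda_ts/2$, and (15) gives

$$
N_{t+1}\ge m_t+\tfrac12\lambda_t^2s\ge m_t+2\epsilon_t^2s/\beta^2 .
$$

The $n$ increments with $t_1<t<t_2$ add up to at least $\bar\epsilon s/(2\beta^2)\ge N_*$. Therefore $N_t\ge N_*$ for all $t_2\le t\le T$.

### A.3 Summation

On $[t_2,T]$, define $\Phi_t=\frac{\sigma^2}2\log(N_t/N_*)\ge0$. Its increments are $s(S_{t+1}-S_t)$. So (18) is (7) with $a_1=\frac12$ and $a_2=4$. Lemma 3 gives

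$$
L_T\le3\frac{W_{t_1}}{W_T}L_{t_1}+\frac{p}{2\mu T}\big(\Phi_T+8\sigma^2\big).
$$

By (15), $N_T/N_*\le4\beta^2TL_T/(\mu\sigma^2)$. Using $\log y\le\log Q+y/Q$ with $Q=2p\kappa^2$, we get

$$
\frac{p}{2\mu T}\Phi_T\le\frac{p\sigma^2}{4\mu T}\log(2p\kappa^2)+\frac12L_T .
$$

Move $\frac12L_T$ to the left and apply (19). This proves Theorem 4. $\blacksquare$

## B The two reference schedules

These calculations justify the first two rows of the table. They illustrate known behavior and are included only for comparison. Both concern expected losses in the additive model.

**The tuned schedule.** Let $\lambda_t=2/(\mu(t+2\kappa))$, so that $\lambda_t\le1/\beta$. Consider an eigendirection with eigenvalue $h$ and noise variance $s$. Let $e_t$ be $h$ times the second moment of the iterate in this direction. Then

$$
e_{t+1}\le(1-\lambda_th)e_t+\lambda_t^2hs .
$$

We have $1-\lambda_t\mu\le(\lambda_{t+1}/\lambda_t)^2$ and $\lambda_t(1-\lambda_t\mu/2)\le\lambda_{t+1}$. By induction, $e_t\le(\lambda_t/\lambda_0)^2e_0+2\lambda_ts$. Summing over directions gives

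$$
L_T\le(2\kappa/T)^2L_0+2\sigma^2/(\mu T).
$$

**The held-out minimum.** Take the Hessian and noise of Theorem 3 with $d=2$, and let $T\ge\kappa$. Start on the slow axis with $\gamma^2:=2\mu L_0=\kappa\sigma^2/(16T)$. Put $s=\sigma^2/2\ge\gamma^2$ and $z_t=\beta^2\,\mathbb E\|\Pi_2\theta_t\|^2$.

The greedy step does not increase the expected loss, so

$$
\lambda_t=\frac{\mathbb E\|H\theta_t\|^2}{\mathbb E\langle g_t,Hg_t\rangle}\le\frac{\gamma^2+z_t}{\beta(z_t+s)}\le\frac1\beta .
$$

Hence

$$
z_{t+1}=z_t-2\lambda_t\beta z_t+\lambda_t^2\beta^2(z_t+s)\le z_t+\lambda_t\beta(\gamma^2-z_t).
$$

Since $z_0=0$, it follows that $z_t\le\gamma^2$ and $\lambda_t\le4\gamma^2/(\beta\sigma^2)$ for all $t$. The slow part of the loss falls by at most $\gamma^2\lambda_t$ per step. Therefore

$$
L_T\ge L_0-\frac{4\gamma^4T}{\beta\sigma^2}=\frac{L_0}2=\frac{\kappa\sigma^2}{64\,\mu T}.
$$
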